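# A SHORT PROOF OF THE BORWEIN–STRÒJWAS THEOREM ON DIRECTIONALLY LIPSCHITZIAN FUNCTIONS

Claude

*Autonomous unpublished manuscript*

**0. Introduction.** Much of Rockafellar's subdifferential calculus ([**7**], [**8**]) requires one of the functions involved to be directionally Lipschitzian. Borwein and Stròjwas ([**3**], Theorem 2.1) showed that this property can be read off from the Clarke derivative. Suppose that the space is Baire, metrizable and locally convex, and that $f$ is finite and strictly lower semicontinuous at $x$. Then $f$ is directionally Lipschitzian at $x$ exactly in the directions belonging to the core of $\operatorname{dom} f^\circ(x;\cdot)$. These are also the points of that domain at which $f^\circ(x;\cdot)$ is continuous.

Their proof is the only earlier one known to us (we have not seen their later paper [**4**]). It introduces sets of directions in which the difference quotients are uniformly bounded, shows that these sets are closed, and uses the Baire property of the space to obtain *some* Lipschitzian direction. To reach the prescribed direction it invokes a theorem from Rockafellar's theory of the upper subderivative ([**8**]; Theorem 1.1 in [**3**]). Continuity comes from the sublinearity of the Clarke derivative and the continuity theorem for convex functions.

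We work at the prescribed direction $y$ from the start, along a single sequence of difference quotients. We split $y$ as $v+(y-v)$, where $v$ avoids the boundaries of countably many closed sets. Such a $v$ is interior to each of these sets that contains it, so it absorbs small perturbations of $y$. Continuity follows from a second choice of $v$. The argument needs neither the upper subderivative nor any convexity, even of the space.

The use of category in this problem is due to [**3**]. Breaking a difference quotient into two steps is the familiar device behind the subadditivity results of Clarke [**5**] and Rockafellar [**8**]; compare Proposition 1.6 in [**3**]. Translating a null sequence by a generic point is borrowed from category proofs of the uniform convergence theorem of regular variation, where it appears as the Kestelman–Borwein–Ditor theorem (see [**1**], [**2**], [**6**]). None of these results is assumed below.

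Section 1 contains the definitions and Section 2 the entire proof. The examples of Section 3 comment on the statement and are not needed for the proof.

**1. Generalized directional derivatives.** Throughout, $E$ is a real metrizable topological vector space and $f:E\to[-\infty,+\infty]$ is finite at $x$. We write $x'\to_f x$ when $x'\to x$ and $f(x')\to f(x)$. With the notation of [**3**], put

$$f^\circ(x;y):=\limsup_{\substack{x'\to_f x\\ t\downarrow 0}}\frac{f(x'+ty)-f(x')}{t},\tag{1.1}$$

$$f^*(x;y):=\limsup_{\substack{x'\to_f x,\ y'\to y\\ t\downarrow 0}}\frac{f(x'+ty')-f(x')}{t}.\tag{1.2}$$

The first quantity is the *Clarke derivative*. One calls $f$ *directionally Lipschitzian at $x$ with respect to $y$* when $f^*(x;y)<+\infty$.

Clearly $f^\circ(x;\cdot)\le f^*(x;\cdot)$, and rescaling $t$ shows that both functions are positively homogeneous. Moreover $f^*(x;\cdot)$ is upper semicontinuous, because a bound on the quotients in (1.2) for $y'$ in an open set bounds $f^*(x;\cdot)$ on that set.

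We abbreviate

$$D:=\operatorname{dom}f^\circ(x;\cdot)=\{v\in E\mid f^\circ(x;v)<+\infty\}.$$

A point $y$ belongs to the *core* of a set $A$, written $\operatorname{cor}A$, if for each $h\in E$ we have $y+sh\in A$ for all sufficiently small $s\ge0$.

The function $f$ is *strictly lower semicontinuous at $x$* if $(x,f(x))$ has an open neighbourhood $W$ in which the epigraph is relatively closed, that is,

$$W\cap\operatorname{cl}\operatorname{epi}f=W\cap\operatorname{epi}f.\tag{1.3}$$

In that case $f$ is lower semicontinuous at $x$, since otherwise $(x,r)$ would violate (1.3) for $r$ slightly below $f(x)$.

We need only two facts about category: a nonempty Baire space is not meagre in itself, and the boundary of a closed set is nowhere dense.

**2. The theorem for Baire metrizable spaces.**

THEOREM 2.1 (Borwein and Stròjwas [**3**], for locally convex $E$). *Assume that the metrizable topological vector space $E$ is Baire, and that $f$ is finite and strictly lower semicontinuous at $x$. For each $y\in E$ these conditions are equivalent:*

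(a) $y\in\operatorname{cor}D$,

(b) *$f$ is directionally Lipschitzian at $x$ with respect to $y$,*

(c) *$y\in D$ and $f^\circ(x;\cdot):E\to[-\infty,+\infty]$ is continuous at $y$.*

(The requirement $y\in D$ in (c) is tacit in [**3**]; see Example 1.)

*Proof.* By metrizability the upper limit (1.2) is attained along a sequence. So fix $x_k\to_f x$ with $f(x_k)$ finite, $t_k\downarrow0$ and $h_k\to0$ such that

$$q_k(y+h_k)\to f^*(x;y),\qquad\text{where}\quad q_k(v):=\frac{f(x_k+t_kv)-f(x_k)}{t_k}.$$

For any $v\in E$ and $\alpha\in\mathbf R$ we claim that

$$q_k(v+h_k)\le\alpha\ \text{ for all large }k\quad\Longrightarrow\quad f^*(x;y)\le\alpha+f^\circ(x;y-v).\tag{2.1}$$

Indeed, the points $z_k:=x_k+t_k(v+h_k)$ tend to $x$, and eventually $f(z_k)\le f(x_k)+\alpha t_k$. Lower semicontinuity at $x$ gives $z_k\to_f x$. For large $k$ we may therefore write

$$q_k(y+h_k)=q_k(v+h_k)+\frac{f(z_k+t_k(y-v))-f(z_k)}{t_k},$$

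and (2.1) follows on taking upper limits.

(a) $\Rightarrow$ (b). For $n\in\mathbf N$ let

$$F_n:=\{v\in E\mid (x_k+t_kv,\ f(x_k)+nt_k)\in\operatorname{cl}\operatorname{epi}f\ \text{ for all }k\ge n\}.$$

These sets are closed, so the union of their boundaries is meagre. Since $D$ is a cone, (a) puts $y/2$ in the core of $S:=D\cap(y-D)$. Thus $E=\bigcup_{m\ge1}m(S-y/2)$, and $S$ is not meagre. Choose $v\in S$ lying on the boundary of no $F_n$.

As $v\in D$, we have $\limsup_k q_k(v)<+\infty$. Hence $v$ belongs to some $F_n$, and therefore to its interior. For all large $k$, then, $v+h_k\in F_n$, and in particular

$$\bigl(x_k+t_k(v+h_k),\ f(x_k)+nt_k\bigr)\in\operatorname{cl}\operatorname{epi}f.$$

These points tend to $(x,f(x))$, so by (1.3) they eventually lie in $\operatorname{epi}f$, which means that $q_k(v+h_k)\le n$. Since $y-v\in D$, (2.1) yields

$$f^*(x;y)\le n+f^\circ(x;y-v)<+\infty.$$

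(b) $\Rightarrow$ (c). Take a real $\alpha>f^*(x;y)$ and, by upper semicontinuity, a symmetric neighbourhood $U$ of $0$ with $f^*(x;\cdot)<\alpha$ on $y+U$. For $u\in U$ put $v:=(y-u)/2$. Then $\limsup_k q_k(v+h_k)\le f^*(x;v)<\alpha/2$, so (2.1) gives $f^*(x;y)\le\alpha/2+f^\circ(x;y+u)/2$. Consequently

$$2f^*(x;y)-\alpha\le f^\circ(x;y+u)<\alpha\qquad\text{for all }u\in U.$$

As $\alpha\downarrow f^*(x;y)$, both bounds tend to $f^*(x;y)$, even if this value is $-\infty$. Hence $f^\circ(x;y)=f^*(x;y)<+\infty$ and $f^\circ(x;\cdot)$ is continuous at $y$.

(c) $\Rightarrow$ (a). By (c), $D$ is a neighbourhood of $y$. ∎

*Remark.* The theorem remains true if strict lower semicontinuity is replaced by two assumptions: $f$ is lower semicontinuous at $x$, and each set $\{f\le r\}$, $r\in\mathbf R$, has the Baire property (as it does when $f$ is Borel).

Only the choice of $v$ in (a) $\Rightarrow$ (b) changes. The set $G_n:=\{v\mid q_k(v)\le n\text{ for all }k\ge n\}$ has the Baire property, so its symmetric difference with some open set $O_n$ is a meagre set $N_n$. Choose $v\in S$ outside all the sets $N_n$ and $N_n-h_k$. Then $v$ lies in some $G_n$, hence in $O_n$. For large $k$ we get $v+h_k\in O_n\setminus N_n\subset G_n$, and (2.1) applies as before.

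**3. Examples.** The first example explains how infinite values must be treated in (c). The second shows that lower semicontinuity at $x$ is not by itself a sufficient hypothesis.

*Example* 1. Take $E:=\mathbf R$, $x:=0$ and $y:=1$.

(A) If $f(0):=0$ and $f:=+\infty$ elsewhere, then $f^\circ(x;\cdot)$ is constantly $+\infty$ near $y$, while (a) and (b) fail. So continuity in (c) must be understood to include $y\in D$.

(B) If $f(s):=-s^{1/3}$, then $f^\circ(x;v)=f^*(x;v)=-\infty$ for all $v>0$, and (a) and (b) hold. So the value $-\infty$ must be admitted in (c).

*Example* 2. Let $\varphi$ be a discontinuous linear functional on an infinite dimensional Banach space $E$. Put $f:=|\varphi|$ and $x:=0$. Then $f$ is lower semicontinuous at $x$, its minimum point. The triangle inequality and the choice $x'=0$ in (1.1) give $f^\circ(x;\cdot)=|\varphi|$. This function is finite everywhere and continuous nowhere, so every $y$ satisfies (a) and none satisfies (c).

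*Compare.* Theorem 2.1 and the Remark following it. For the role of the assumptions on the space, see Examples 4–7 of [**3**].

**4. Conclusions.** For a function on a Baire metrizable space that is finite and strictly lower semicontinuous at $x$, both nontrivial implications of the theorem follow from the single estimate (2.1). The table records what replaces each part of the earlier proof.

| Step | In [**3**] | Here |
|---|---|---|
| Closed sets | uniform bounds over neighbourhoods, with a separate closedness argument | bounds along one sequence, closed by definition |
| Reaching the direction $y$ | Rockafellar's theorem on the upper subderivative | (2.1) with a generic $v$ |
| Continuity | sublinearity of $f^\circ(x;\cdot)$ and continuity of convex functions | (2.1) with $v=(y-u)/2$ |

**References**

1. N. H. Bingham and A. J. Ostaszewski, *Uniformity and self-neglecting functions*, arXiv:1301.5894.

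2. ——— *Uniformity and self-neglecting functions: II. Beurling regular variation and the class* $\Gamma$, arXiv:1307.5305.

3. J. M. Borwein and H. M. Stròjwas, *Directionally Lipschitzian mappings on Baire spaces*, Can. J. Math. *36* (1984), 95–130.

4. ——— *The hypertangent cone*, Nonlinear Anal. *13* (1989), 125–144.

5. F. H. Clarke, *Generalized gradients of Lipschitz functionals*, Adv. in Math. *40* (1981), 52–67.

6. H. I. Miller, L. Miller-Van Wieren and A. J. Ostaszewski, *Beyond Erdős–Kunen–Mauldin: Singular sets with shift-compactness properties*, arXiv:1901.09654.

7. R. T. Rockafellar, *Directionally Lipschitzian functions and subdifferential calculus*, Proc. London Math. Soc. (3) *39* (1979), 331–355.

8. ——— *Generalized directional derivatives and subgradients of nonconvex functions*, Can. J. Math. *32* (1980), 257–280.
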